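# Returning to a treatment: the cost of period effects in cross-over designs for full interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cross-over designs for total effects when direct and carry-over effects interact freely, and ask whether a subject should ever return to an earlier treatment. The criterion need not be symmetric in the $t$ treatments. Without period effects, no admissible approximate design has a return once the number $k$ of periods exceeds $12\min(t,50)$. With period effects, the answer depends on the arithmetic of the optimal treatment weights. As $k$ grows, the number of periods lost to period effects and the mean number of returns in an optimal design tend to the same limit, which equals $1$ if and only if some weight is irrational. For A-optimal comparisons with a control, the limit is $0$ when the number of test treatments is a perfect square and $1$ otherwise, and it is approached at the exact rate $k^{-1/3}$. We also give efficient designs with $k-1$ subjects.

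## 1. Introduction

In a cross-over trial, the response to a treatment $u$ may depend on the treatment $v$ given one period earlier. Write $\xi_{uv}$ for their joint effect. The full interaction model of Sen and Mukerjee (1987) leaves these effects unconstrained. If one treatment is to be chosen for continued use, the quantities to compare are the total effects $\phi_u=\xi_{uu}$; see Bailey and Druilhet (2004).

Bailey and Druilhet (2014) extend the method of Kushner (1997) to obtain universally optimal approximate designs for $\phi$ under this model. They prove that their designs lose no information when period effects are added. They also observe that, in all their numerical solutions, a subject never comes back to a treatment after leaving it. Kong, Zhang and Zheng (2022) study the sequences that support universally optimal circular designs for total effects under additive models, for arbitrary block sizes. In both papers the criteria are invariant under permutations of the treatments.

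Many criteria have no such invariance. Hedayat and Yang (2005) obtain cross-over designs for comparing test treatments with a control, for direct effects under the additive model. When there is no carry-over, Rosa and Harman (2016) show that additive nuisance effects cost nothing in the approximate theory, whatever the criterion. It is enough to use the optimal treatment weights under every nuisance condition.

For total effects this argument breaks down, because each change of treatment uses up one observation. Giving the right weights to every subject and every period, with few changes, is a scheduling problem. We use the wrap-around idea of McNaughton (1959) for constructions and the subadditive functions of Gomory and Johnson (1972) for lower bounds. Higgins (2024) treats a related problem, on pauses in production, by the Euclidean algorithm.

In this paper, we ask whether the two features found by Bailey and Druilhet (2014) survive without symmetry. If there are no period effects and $k$ is not small, returns are useless for every criterion (Theorem 1). With period effects, we determine the limiting cost for smooth nondegenerate criteria and show that it equals the limiting number of returns (Theorem 8). This limit depends on the denominators of the optimal weights (Proposition 7). When it is positive, designs without returns lose a fixed fraction of the information (Proposition 9). Even when it is zero, period effects are never free in long trials unless the weights are equal (Theorem 10). Theorem 12 gives sharp results for comparisons with a control.

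## 2. The designs and the models

There are $t\ge2$ treatments and $k$ periods. Subject $i$ receives treatment $d(i,j)$ in period $j$, and we put $d(i,0)=0$. We compare the models

$$y_{ij}=\beta_i+\xi_{d(i,j),d(i,j-1)}+\varepsilon_{ij},\tag{1}$$

$$y_{ij}=\alpha_j+\beta_i+\xi_{d(i,j),d(i,j-1)}+\varepsilon_{ij}.\tag{2}$$

The period effects $\alpha_j$, the subject effects $\beta_i$ and the effects $\xi_{uv}$, for $1\le u\le t$ and $0\le v\le t$, are fixed and unconstrained. The errors are uncorrelated, with mean zero and a common variance.

A *design* $d$ is a probability distribution on the sequences $s=(s_1,\dots,s_k)$, and $\mathbb E$ and $\mathbb P$ refer to this distribution. Thus designs are approximate unless we say otherwise, and our upper bounds on information apply to all exact designs. We put $s_0=0$.

A *run* is a maximal set of consecutive periods with the same treatment, and $r$ denotes the number of runs in a sequence. A *return* is a run of a treatment that has already had a run. Period $j$ is *steady* if $s_j=s_{j-1}$, and $I_j$ is the indicator of this event. Let $\nu_u$ be the number of steady periods with treatment $u$, so that the entries of $\nu=(\nu_u)$ sum to $k-r$. Put

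$$S_u(j)=\mathbb P(s_j=s_{j-1}=u),\qquad T_j=1-\sum_uS_u(j).$$

Then $T_j$ is the probability that a run starts in period $j$, and $\sum_jT_j=\mathbb Er$.

A *schedule* is a right-continuous function $f:[0,1)\to\{1,\dots,t\}$ with finitely many jumps. Its runs and returns are defined as for sequences, and $q_u$ denotes the total length of the runs of $u$. We identify a sequence $s$ with the schedule equal to $s_j$ on $[(j-1)/k,j/k)$.

We write $|x|$ for the Euclidean norm, and $\|x\|$ for the distance from a real number $x$ to the nearest integer.

## 3. Information matrices for total effects

### 3.1. Extremal representation and criteria

Let $C_d$ and $\widetilde C_d$ be the information matrices per subject for $\phi$ under (1) and (2). They belong to the cone $\mathcal N$ of nonnegative definite $t\times t$ matrices with zero row sums, and $\widetilde C_d\le C_d$ in the Loewner ordering. Equality holds if $d$ is *symmetric*, that is, invariant under all permutations of the treatments [Bailey and Druilhet (2014), Proposition 8].

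Let $G$ be the Gram matrix of vectors $x_1,\dots,x_t$ in a Euclidean space. Consider families $z=(z_{uv})$ of vectors such that $z_{uu}=x_u$ for all $u$. For a sequence $s$, put

$$Z_j=z_{s_js_{j-1}},\qquad m=m_s=\frac1k\sum_jZ_j,\qquad V_s(z)=\sum_j|Z_j-m|^2.$$

The extremal representation of an information matrix [Pukelsheim (1993), Chapter 3], applied to each coordinate, gives

$$\operatorname{tr}(GC_d)=\min_z\ \mathbb E\,V_s(z),\tag{3}$$

$$\operatorname{tr}(G\widetilde C_d)=\min_{z,\alpha,\beta}\ \mathbb E\sum_j|Z_j-\alpha_j-\beta_s|^2.\tag{4}$$

A common translation of the $x_u$ does not change $\operatorname{tr}(GC)$ for $C\in\mathcal N$.

For a probability vector $q$, put $M(q)=\operatorname{diag}(q)-qq'$. Deleting terms from a list does not increase its sum of squares about its mean. Keeping only the steady periods in (3), we obtain

$$C_d\ge\mathbb E\Bigl\{(k-r)\,M\Bigl(\frac{\nu}{k-r}\Bigr)\Bigr\},\tag{5}$$

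where sequences with $r=k$ contribute zero.

A *criterion* is a concave nondecreasing function $\Phi:\mathcal N\to[0,\infty)$ that is positively homogeneous of degree one. We call it *regular*, with *weights* $p$, if:

1. $\Phi(M(q))$ is maximal at a probability vector $p$ with positive entries;
2. $\Phi$ is twice continuously differentiable near $M(p)$;
3. its gradient $G\in\mathcal N$ at $M(p)$ has rank $t-1$.

We then scale $\Phi$ so that $\Phi(M(p))=1$. In asymptotic statements, $t$ and $\Phi$ are fixed, and the implied constants depend only on them.

The main examples are the weighted A-criteria. Here $W\in\mathcal N$ has rank $t-1$, and $\Phi(C)$ is proportional to $1/\operatorname{tr}(WC^+)$, with $\Phi(C)=0$ if $C$ has rank less than $t-1$. Since $\operatorname{tr}(WM(q)^+)=\sum_uW_{uu}/q_u$, the weights are proportional to $\sqrt{W_{uu}}$. The gradient is proportional to $M(p)^+WM(p)^+$, so these criteria are regular.

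For a regular criterion, concavity, homogeneity and Taylor's theorem give

$$\Phi(C)\le\operatorname{tr}(GC),\qquad \Phi(M(q))\ge1-O(|q-p|^2),\tag{6}$$

and $\operatorname{tr}(GM(p))=1$. The matrix $G$ is the Gram matrix of affinely independent vectors $x_1,\dots,x_t$ in $\mathbb R^{t-1}$, which we translate so that $\sum_up_ux_u=0$. The function

$$\operatorname{tr}(GM(q))=\sum_uq_u|x_u|^2-\Bigl|\sum_uq_ux_u\Bigr|^2$$

is stationary at $p$ among probability vectors. Hence $|x_u|=1$ for all $u$. Subtracting from the $u$th barycentric coordinate its value at the origin gives a linear form $\ell_u$ with

$$\ell_u(x_v)=1_{\{v=u\}}-p_u.\tag{7}$$

We denote its norm by $\lambda_u$.

### 3.2. The model without period effects

A design $d$ is *admissible* under (1) if there is no design $d'$ with $C_{d'}\ge C_d$ and $C_{d'}\ne C_d$. The following result needs no assumption on the criterion.

**Theorem 1.** *Suppose that $k>12\min(t,50)$. Under model (1), no sequence used by an admissible design has a return. For every design $d$, there is a design $d'$ without returns such that $C_{d'}\ge C_d$.*

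*Proof.* By (3), $y'C_dy$ is concave and upper semicontinuous in $d$ for each $y$. The set of $d'$ with $C_{d'}\ge C_d$ is therefore compact, and $\operatorname{tr}C_{d'}$ attains a maximum on it. A maximiser is admissible, so it suffices to prove the first assertion.

Let $d$ be admissible. The symmetric matrices with zero row sums that are dominated by some $C_{d'}$ form a convex set, which has $C_d$ on its boundary. This set is closed under subtraction of elements of $\mathcal N$. Hence $d$ maximises $\operatorname{tr}(GC_{d'})$ for some nonzero $G\in\mathcal N$. Translate and scale the corresponding vectors $x_u$ so that the smallest ball containing them is the unit ball, and let $h$ be the maximum.

There is a distribution $\omega$ on the treatments with $|x_u|=1$ such that $\sum_u\omega_ux_u=0$. Draw $k-t$ treatments independently from $\omega$, and give each treatment one run, with as many steady periods as it has draws. By (5), $h\ge k-t-1$.

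Alternatively, split the periods into $c=\lceil\sqrt k\rceil$ segments whose lengths $a_i+1$ differ by at most one. Give each segment a treatment drawn independently from $\omega$. Discarding the first period of each segment shows that

$$h\ge k-c-\frac{\sum_ia_i^2}{k-c}\ge k-c-\max_ia_i\ge k-2\sqrt k-1.$$

Our hypothesis and these two bounds give $k\ge25$ and $h\ge\frac{11}{12}(k-1)\ge0.88k$.

Since $V_s=k^{-1}\sum_{i<j}|Z_i-Z_j|^2$, projecting the $z_{uv}$ onto the unit ball does not increase $V_s$. The minimax theorem therefore provides $z$ with $V_s(z)\le h$ for every sequence $s$. This $z$ attains the minimum in (3) for $d$, and $V_s(z)=h$ on the support of $d$. By the normal equations, each $z_{uv}$ with $u\neq v$ that occurs in $d$ is a weighted average of the means $m_s$ of supporting sequences.

Let $R$ be the largest norm of these means. For a sequence attaining it,

$$h\le(k-r)+rR^2-kR^2=(k-r)(1-R^2).$$

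Thus $R^2\le1/12$. Consequently $|Z_j-m|^2\le4R^2\le1/3$ in every nonsteady period of every supporting sequence.

Suppose that a supporting sequence $s$ has two runs of $u$. Put $D=\max_j|Z_j-m_s|$. Since $D^2\ge h/k\ge0.88$, the maximum occurs in a steady period, with treatment $v$, say. Delete the later of the two runs of $u$, add its steady periods to the earlier one, and lengthen a run of $v$ by one period. The new sequence $s'$ has $k$ periods.

The list of pairs $(s'_j,s'_{j-1})$ contains an extra pair $(v,v)$. It also contains all the pairs of $s$, except those opening the deleted run and the run after it, if there is one. This sublist has at least $k-1$ terms. The deviations of its vectors from $m_s$ have sum of squares at least $h-\frac23+D^2$, and their sum has norm at most $D+2/\sqrt3$. Therefore

$$V_{s'}(z)\ge h-\frac23+D^2-\frac{(D+2/\sqrt3)^2}{24}\ge h+\frac{11}{12}D^2-\frac79>h.$$

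This contradicts the choice of $z$. ∎

### 3.3. The model with period effects

From now on, $\Phi$ is regular with weights $p$, and the $x_u$ are the unit vectors of Section 3.1. For a random schedule $f$, and in particular for a design, put $P_u(\tau)=\mathbb P(f(\tau)=u)$ and

$$\delta_u=\mathbb E|q_u-p_u|+\int_0^1|P_u(\tau)-p_u|\,d\tau.\tag{8}$$

The two terms measure departures from the weights within subjects and within periods.

For upper bounds we take $z_{uv}=0$ whenever $u\ne v$, so that $Z_j=I_jx_{s_j}$. With this choice, put

$$\mu_j=\mathbb EZ_j,\qquad \eta=\max\Bigl\{\mathbb E|m|^2,\ \frac1k\sum_j|\mu_j|^2\Bigr\}^{1/2}.$$

By (7),

$$\ell_u(Z_j)=I_j\bigl(1_{\{s_j=u\}}-p_u\bigr),\qquad \ell_u(\mu_j)=S_u(j)-p_u+p_uT_j.\tag{9}$$

Let $\Omega$ be the set of sequences in which every treatment has exactly one run.

**Lemma 2.** *Every design satisfies*

$$\Phi(C_d)\le k-\mathbb Er-k\,\mathbb E|m|^2,\qquad \Phi(\widetilde C_d)\le k-\mathbb Er-k\eta^2,\tag{10}$$

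$$\delta_u\le2\lambda_u\eta+2\,\mathbb Er/k.\tag{11}$$

*For all sufficiently large $k$, every sequence satisfies*

$$r-t+\tfrac k2|m|^2\ge1_{\Omega^c}.\tag{12}$$

*Proof.* We have $\sum_j|Z_j|^2=k-r$, so (3) and (6) give the first bound. The minimum over $\alpha$ and $\beta$ in (4) is

$$k-\mathbb Er-k\,\mathbb E|m|^2-\sum_j|\mu_j|^2+k|\mathbb Em|^2.$$

By convexity, $k|\mathbb Em|^2$ is at most each of $k\,\mathbb E|m|^2$ and $\sum_j|\mu_j|^2$. This proves (10).

From (9),

$$|q_u-p_u|\le\lambda_u|m|+r/k,\qquad|\mathbb P(s_j=u)-p_u|\le\lambda_u|\mu_j|+T_j.$$

Averaging and applying the Cauchy–Schwarz inequality gives (11).

Inequality (12) is clear if $s\in\Omega$ or $r>t$. Otherwise $r\le t$ and some treatment $u$ is absent. Then $\lambda_u|m|\ge p_u-t/k$, which gives (12) for large $k$. ∎

For lower bounds, write $S(j)$ for the vector with entries $S_u(j)$, and put

$$\Delta=\sum_{j=2}^k|S(j)-p|^2+\frac1k\,\mathbb E|\nu-kp|^2.$$

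**Lemma 3.** *There is a constant $\Delta_0>0$ such that, if $\Delta\le\Delta_0$ and $r\le k/4$ on the support of $d$, then*

$$\Phi(\widetilde C_d)\ge k-\mathbb Er-O(\Delta).$$

*Proof.* Let $y\in\mathbb R^t$ satisfy $p'y=0$. Applying (4) to the scalars $y_u$ and discarding the nonsteady periods, we get

$$y'\widetilde C_dy\ge\min_{\alpha,\beta}\mathbb E\sum_{j\ge2}I_j(y_{s_j}-\alpha_j-\beta_s)^2.$$

We may assume that $\mathbb E\beta_s=0$. If $\Delta_0$ is small, then $T_j\le1/4$ for $j\ge2$. Using $(\alpha_j+\beta_s)^2\le2\alpha_j^2+2\beta_s^2$ in the nonsteady periods, we find that

$$\mathbb E\sum_{j\ge2}I_j(\alpha_j+\beta_s)^2\ge\sum_{j\ge2}(1-2T_j)\alpha_j^2+\mathbb E\{(k+1-2r)\beta_s^2\}\ge\frac12\sum_{j\ge2}\alpha_j^2+\frac k2\,\mathbb E\beta_s^2.$$

The terms linear in $\alpha$ and $\beta$ are

$$-2\sum_{j\ge2}\alpha_j\,y'(S(j)-p)-2\,\mathbb E\{\beta_s\,y'(\nu-kp)\}.$$

Put $\bar q=\mathbb E\nu/(k-\mathbb Er)$. Completing the squares gives

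$$y'\widetilde C_dy\ge\sum_u(\mathbb E\nu_u)y_u^2-2\Delta|y|^2\ge(k-\mathbb Er)\,y'M(\bar q)y-2\Delta|y|^2.$$

Since $|\mathbb E\nu/k-p|^2\le\Delta/k$, we have $|\bar q-p|^2=O(\Delta/k)$. Also $y'M(p)y=\sum_up_uy_u^2$, so $y'M(\bar q)y\ge\frac12(\min_up_u)|y|^2$ if $\Delta_0$ is small. Both $\widetilde C_d$ and $M(\bar q)$ annihilate constant vectors, and hence

$$\widetilde C_d\ge\{k-\mathbb Er-O(\Delta)\}M(\bar q).$$

The result follows from (6). ∎

## 4. Optimal approximate designs with period effects

### 4.1. Balanced schedules

All random schedules below are assumed to have $\mathbb Er<\infty$. We call one *balanced for $p$* if $\delta_u=0$ for every $u$. Define

$$\rho(p)=\inf\{\mathbb Er-t:\ f\text{ is balanced for }p\}.$$

This is the least mean number of returns compatible with giving the weights $p$ to every subject and at every time.

For a first example, lay arcs of lengths $p_1,\dots,p_t$ end to end around a circle of length $1$, starting at $0$. Read once around the circle from a uniformly chosen point. The resulting schedule is balanced and has $r\le t+1$. Hence $0\le\rho(p)\le1$.

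If all the $p_u$ are multiples of $1/b$, we may instead choose the starting point uniformly among the multiples of $1/b$. We call this the *rotation of order $b$*. It is balanced and has $\mathbb Er=t+1-t/b$. Its jumps are confined to the multiples of $1/b$ in $(0,1)$, each of which is a jump with probability $t/b$.

**Lemma 4.** *The infimum defining $\rho(p)$ is attained. If a sequence of random schedules has $\delta_u\to0$ for every $u$, then $\liminf\mathbb Er\ge t+\rho(p)$.*

*Proof.* Consider the measurable maps from $[0,1)$ to $\{1,\dots,t\}$, modulo null sets. Take as distance the measure of the set on which two maps differ. This space is complete and separable. Put $r=\infty$ for maps that are not schedules. The sets $\{r\le N\}$ are compact, so $r$ is lower semicontinuous.

Pass to a subsequence along which $\mathbb Er$ tends to its lower limit, which we may assume finite. The distributions are tight by Markov's inequality. By Prokhorov's theorem, a further subsequence converges weakly, and the limiting distribution has $\mathbb Er$ no larger than the lower limit.

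For an interval $J$, the time spent on $u$ during $J$ is a bounded continuous function of the schedule. The limit therefore satisfies $\mathbb E|q_u-p_u|=0$ and $\int_J(P_u-p_u)=0$ for every $J$, so it is balanced. This proves the second assertion. Applying the same argument to a minimising sequence proves the first. ∎

To turn a schedule into a design, we stagger the changes of treatment, so that few subjects change in any one period.

**Lemma 5.** *Let $f$ be balanced for a probability vector $p^*$, and let $w\ge1$. Suppose that the expected number of jumps of $f$ in each interval of length $(w+1)/k$ is at most $H$. Then there is a design with $\mathbb Er\le\mathbb Er(f)$ and*

$$\Delta=O\Bigl(\frac{H\,\mathbb Er(f)}w+\frac{w^2+\mathbb E\min\{r(f),k\}^2}k+k|p^*-p|^2\Bigr).$$

*Each of its sequences has no more runs and no more returns than the schedule from which it is obtained.*

*Proof.* Extend $f$ to $[1,\infty)$ by its last value. Let $U$ be uniform on $[0,w]$ and independent of $f$, and put

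$$s_j=f\bigl((j+U)/k\bigr).$$

This increases neither the number of runs nor the number of returns. We have $P_u=p^*_u$ almost everywhere on $[0,1)$, and also on $[1,\infty)$ by taking the left limit at $1$. Thus $\mathbb P(s_j=u)=p_u^*$.

For $j\ge2$, period $j$ is nonsteady only if $f$ jumps in $((j-1+U)/k,(j+U)/k]$. A given point lies in this interval with probability at most $1/w$, and can do so only if it belongs to $((j-1)/k,(j+w)/k]$. Hence $T_j\le H/w$. The entries of $p^*-S(j)$ are nonnegative and sum to $T_j$, so

$$\sum_{j\ge2}|S(j)-p^*|^2\le\sum_{j\ge2}T_j^2\le\frac Hw\,\mathbb Er(f).$$

The number of points $(j+U)/k$, with $j\in\mathbb Z$, in a run of $f$ differs by at most one from $k$ times its length. Using $j=1,\dots,k$ replaces at most $w+1$ of the points in $[0,1)$, and at most $r(f)$ periods are nonsteady. Therefore

$$|\nu_u-kp_u^*|\le\min\{k,\ 2r(f)+w+1\}.$$

The triangle inequality now gives the bound on $\Delta$. ∎

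### 4.2. Determination of the least number of returns

Let $[\tau_l,\tau_l')$ be the runs of treatment $u$. If $\psi$ has Lipschitz constant $\Lambda$ on $[0,1]$, Fubini's theorem gives $\mathbb E\sum_l\{\psi(\tau_l')-\psi(\tau_l)\}=\int_0^1\psi'P_u$. Hence

$$\Bigl|\mathbb E\sum_l\{\psi(\tau_l')-\psi(\tau_l)\}-p_u\{\psi(1)-\psi(0)\}\Bigr|\le\Lambda\int_0^1|P_u-p_u|.\tag{13}$$

We apply this to an interpolated subadditive function of the kind introduced by Gomory and Johnson (1972).

**Lemma 6.** *Let $N$ be a positive integer, and let $Y_u$ be the number of runs of $u$ whose left end is not a multiple of $1/N$. For any random schedule and any coprime integers $a$ and $b$ with $b\ge1$,*

$$\mathbb EY_u\ge1-\frac1b-|bNp_u-a|-bN\delta_u.$$

*Proof.* Let $\sigma$ have period $1$, be linear between consecutive multiples of $1/b$, and satisfy

$$\sigma(-ja/b)=j/b\qquad(j=0,\dots,b-1).$$

Then $\sigma(a/b)=1-1/b$, and $\sigma$ has Lipschitz constant at most $b$. The function $\sigma(x)+\sigma(-x)$ is at most $1$ and vanishes at the integers.

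The lines on which $x$, $y$ or $x+y$ is a multiple of $1/b$ cut the plane into triangles. The function $\sigma(x)+\sigma(y)-\sigma(x+y)$ is affine on each triangle and equals $0$ or $1$ at each vertex. Hence $\sigma$ is subadditive.

Since $q_u=\sum_l(\tau_l'-\tau_l)$, it follows that

$$\sigma(Nq_u)\le\sum_l\{\sigma(N\tau_l')+\sigma(-N\tau_l)\}\le\sum_l\{\sigma(N\tau_l')-\sigma(N\tau_l)\}+Y_u.$$

The expectation of the left side is at least $1-1/b-|bNp_u-a|-bN\,\mathbb E|q_u-p_u|$. By (13), the expectation of the last sum is at most $bN\int_0^1|P_u-p_u|$. ∎

Put $\theta(x)=1/b$ if $x=a/b$ in lowest terms, and $\theta(x)=0$ if $x$ is irrational.

**Proposition 7.** *Let $p$ be a probability vector with positive entries.*

*(i) We have $\rho(p)=1$ if and only if at least one $p_u$ is irrational.*

*(ii) If all the $p_u$ are multiples of $1/b$, then*

$$1-\sum_u\theta(p_u)\le\rho(p)\le1-\frac tb.$$

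*In particular, $\rho(p)=0$ only if every $1/p_u$ is an integer.*

*(iii) If $p_1=\dots=p_{t-1}=a/b$ in lowest terms, then*

$$\rho(p)=1-\frac{t-1+\gcd(t-1,b)}b.$$

*Proof.* For a balanced schedule, Lemma 6 gives $\mathbb EY_u\ge1-\theta(Np_u)$. When $Np_u$ is irrational, this follows by letting $a/b$ run through its continued-fraction convergents.

Choose $N$ such that $\mathcal U=\{u:Np_u\notin\mathbb Z\}$ is nonempty. We claim that, almost surely,

$$r\ge\sum_{u\in\mathcal U}Y_u+(t-|\mathcal U|)+1.$$

Every treatment occurs, so this is clear if a treatment outside $\mathcal U$ has two or more runs. Otherwise the length of each run of a treatment outside $\mathcal U$ is a multiple of $1/N$. The earliest run with a treatment in $\mathcal U$ then starts at a multiple of $1/N$, and is not counted by any $Y_u$. This proves the claim. Taking expectations,

$$\rho(p)\ge1-\sum_{u\in\mathcal U}\theta(Np_u).\tag{14}$$

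If some weight is irrational, let $N$ be a common denominator of the rational weights, with $N=1$ if there are none. Then (14) gives $\rho(p)=1$.

If all the weights are rational, the bounds in (ii) come from $N=1$ and from the rotation of order $b$. The upper bound completes the proof of (i). The last assertion of (ii) holds because $\theta(p_u)\le p_u$, with equality only if $1/p_u$ is an integer.

For (iii), put $g=\gcd(t-1,b)$. Then $\theta(p_t)=g/b$, so (ii) gives the required lower bound. On the circle, assign the arcs $[(i-1)a/b,ia/b)$, for $1\le i\le t-1$, to the first $t-1$ treatments in a uniformly random order. Give the remaining arc to treatment $t$. Start reading at an independently and uniformly chosen multiple of $g/b$.

The ends of the last arc are multiples of $g/b$, so $P_t=p_t$. By symmetry among the other treatments, the schedule is balanced. It has no return if it starts at one of the points $ia/b$, with $0\le i\le t-1$, and one return otherwise. Such a point is a multiple of $g/b$ exactly when $g$ divides $i$. Thus $(t-1)/g+1$ of the $b/g$ starting points give no return, and the lower bound is attained. ∎

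### 4.3. The cost of period effects

Put

$$F(k)=\sup_d\Phi(C_d),\qquad\widetilde F(k)=\sup_d\Phi(\widetilde C_d),\qquad\Pi(k)=F(k)-\widetilde F(k).$$

The first assertion of the next theorem shows that an extra period is asymptotically worth one unit of $\Phi$. Hence $\Pi(k)$ is the cost of the period effects, measured in periods. The *efficiency* of a design under (2) is $\Phi(\widetilde C_d)/\widetilde F(k)$.

**Theorem 8.** *Let $\Phi$ be regular with weights $p$. As $k\to\infty$,*

$$F(k)=k-t-O(1/k),\qquad\widetilde F(k)=k-t-\rho(p)+o(1),$$

*so that $\Pi(k)\to\rho(p)$. For any designs $d_k$ with $\Phi(\widetilde C_{d_k})=\widetilde F(k)-o(1)$, the mean number of returns per subject also tends to $\rho(p)$.*

*Proof.* By (10) and (12), $F(k)\le k-t$ for large $k$. Take a sequence in $\Omega$ with $|\nu_u-(k-t)p_u|\le1$ for all $u$. By (5) and (6), the design concentrated on it has $\Phi(C_d)\ge k-t-O(1/k)$.

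Next, let $f$ attain $\rho(p)$. Apply Lemma 5 with $p^*=p$, $w=k^{1/3}$ and $H=\mathbb Er(f)$. By dominated convergence, $k^{-1}\mathbb E\min\{r(f),k\}^2\to0$, so $\Delta\to0$.

Condition this design on the event $r\le k/4$, which has probability $1-O(1/k)$. This does not increase $\mathbb Er$. It changes each $S_u(j)$ by $O(1/k)$, and multiplies $\mathbb E|\nu-kp|^2$ by at most $1+O(1/k)$. Thus $\Delta$ still tends to zero, and Lemma 3 gives

$$\widetilde F(k)\ge k-t-\rho(p)-o(1).$$

For the designs $d_k$, inequality (10) now yields

$$\mathbb Er+k\eta^2\le k-\Phi(\widetilde C_{d_k})\le t+\rho(p)+o(1).$$

By (11), every $\delta_u$ tends to zero, so Lemma 4 gives $\liminf\mathbb Er\ge t+\rho(p)$. Hence both $\mathbb Er$ and $k-\widetilde F(k)$ tend to $t+\rho(p)$.

Finally, the number of returns is $r-t$ plus the number of absent treatments. Treatment $u$ is absent with probability at most $\delta_u/p_u$, which tends to zero. ∎

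Thus period effects cost at most one period in the limit, provided that returns are allowed. If returns are forbidden, the cost can be proportional to $k$.

**Proposition 9.** *If $\rho(p)=0$, there are designs without returns for which $\Phi(\widetilde C_d)\ge k-t-O(k^{-1/3})$. If $\rho(p)>0$, the efficiencies of all designs without returns are bounded away from $1$ for large $k$. For every $u$, these efficiencies are at most*

$$1-\Bigl(\frac{p_u^2\,\|1/p_u\|}{2\lambda_u}\Bigr)^2+O(1/k).$$

*Proof.* If $\rho(p)=0$, Lemma 4 gives a balanced schedule without returns. Lemmas 5 and 3, with $w=k^{1/3}$ and $H=t$, prove the first assertion.

Designs without returns have $r\le t$. If their efficiencies tend to $1$ along a sequence with $k\to\infty$, then $\eta\to0$ by (10), and $\delta_u\to0$ by (11). Lemma 4 then forces $\rho(p)=0$.

For the explicit bound, take $\psi(\tau)=p_u\|\tau/p_u\|$, which has period $p_u$ and Lipschitz constant $1$. Since $u$ has at most one run, the sum in (13) has absolute value at most $|q_u-p_u|$. Therefore $\delta_u\ge p_u^2\|1/p_u\|$. Now use (11), (10) and $\widetilde F(k)=k-O(1)$. ∎

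The next result is a converse, for long trials, to the equality $\widetilde C_d=C_d$ for symmetric designs.

**Theorem 10.** *If the weights are equal, then $\Pi(k)=O(1/k)$. If they are not all equal, there is a constant $c>0$ such that $\Pi(k)\ge ck^{-1/3}$ for all large $k$. In the latter case, $\Pi(k)$ has exact order $k^{-1/3}$ whenever $\rho(p)=0$.*

*Proof.* For equal weights, take the symmetric design generated by a sequence in $\Omega$ whose run lengths differ by at most one. Then $\widetilde C_d=C_d$, and (5), (6) and concavity give $\Phi(\widetilde C_d)\ge k-t-O(1/k)$.

Now choose $u$ and $v$ with $p_v<p_u$. By Theorem 8, we may assume that $\rho(p)=0$. Then $1/p_u$ is an integer by Proposition 7, and $\Pi(k)=O(k^{-1/3})$ by Proposition 9.

Put $w=\lceil k^{1/3}\rceil$. If the lower bound fails, then along a subsequence there are designs with $\Phi(\widetilde C_d)\ge k-t-o(1/w)$. By (12) and (10),

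$$\mathbb P(\Omega^c)+\tfrac k2\eta^2\le\mathbb Er-t+k\eta^2\le o(1/w).$$

Using (11) and the identity $\mathbb E(r1_{\Omega^c})=\mathbb Er-t+t\,\mathbb P(\Omega^c)$, we obtain

$$k\eta^2=o(1/w),\qquad\mathbb E(r1_{\Omega^c})=o(1/w),\qquad\max_i\delta_i=o(w/k).\tag{15}$$

We first show that a run of $u$ rarely starts or ends near time $p_v$. Put $\chi(\tau)=\|\tau/p_u\|$ and $\psi(\tau)=\tau\chi(\tau)$. These functions are Lipschitz on $[0,2]$, and

$$\psi(0)=\psi(1)=0,\qquad\psi(\tau+p_u)-\psi(\tau)=p_u\chi(\tau).$$

On $\Omega$, the unique run $[\tau_1,\tau_1')$ of $u$ satisfies

$$\psi(\tau_1')-\psi(\tau_1)=p_u\chi(\tau_1)+O(|q_u-p_u|),\qquad\chi(\tau_1')=\chi(\tau_1)+O(|q_u-p_u|).$$

Off $\Omega$, the sum in (13) is $O(r)$. Hence (13) and (15) give

$$\mathbb E\bigl[\{\chi(\tau_1)+\chi(\tau_1')\}1_\Omega\bigr]=O\bigl(\delta_u+\mathbb E(r1_{\Omega^c})\bigr)=o(1/w).$$

Since $\chi(p_v)>0$, some fixed open interval around $p_v$ contains an end of a run of $u$ with probability only $o(1/w)$. Consequently

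$$S_u(j)-S_u(j')=o(1/w),\tag{16}$$

uniformly for $j$ and $j'$ within any fixed multiple of $w$ from $kp_v$.

We next show that many subjects do change treatment near time $p_v$. By (15) and Markov's inequality, with probability tending to one, $s\in\Omega$ and $|kq_i-kp_i|\le w/2$ for every treatment $i$. Such a sequence is constant on $[0,\frac12\min_ip_i]$. The mean of $P_v$ on this interval tends to $p_v$, so $\mathbb P(s_1=v)\to p_v$.

Let $J_0=\{\lfloor kp_v\rfloor-w+1,\dots,\lfloor kp_v\rfloor+w\}$ and $J_i=J_0+2wi$. If such a sequence starts with $v$, its second run starts in $J_0$. Hence $\sum_{j\in J_0}T_j\ge p_v-o(1)$. Since $\sum_jT_j=\mathbb Er\le t+1$, there is an $i$ with $1\le i\le\lceil2(t+1)/p_v\rceil$ and $\sum_{j\in J_i}T_j\le p_v/2$.

On each of $J_0$ and $J_i$, the Cauchy–Schwarz inequality gives $\sum_j|\mu_j|\le(2wk\eta^2)^{1/2}=o(1)$. By (9),

$$\sum_{j\in J_i}S_u(j)-\sum_{j\in J_0}S_u(j)\ge\frac{p_up_v}2-o(1).$$

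The left side is $o(1)$ by (16), which is a contradiction. ∎

## 5. Examples of optimal and efficient designs

### 5.1. Efficient designs with $k-1$ subjects

For $k\ge t+2$, an exact design is obtained as follows.

*Step* 1. Choose nonnegative integers $a_u$ with sum $k-t-1$ and $|a_u-(k-t-1)p_u|\le1$.

*Step* 2. Form a circular word of length $k-1$ in which treatment $u$ has one run, of length $a_u+1$.

*Step* 3. For $i=1,\dots,k-1$, give subject $i$ the $k$ consecutive letters starting at position $i$.

**Proposition 11.** *This design has $\Phi(\widetilde C_d)\ge k-t-1-O(1/k)$. Its efficiency is $1-O(1/k)$, and is $1-o(1/k)$ if some weight is irrational.*

*Proof.* Discard the first period in (4). In the remaining square array, each position in the circular word occurs once for each subject and once in each period. The vector $Z_j$ depends only on this position. All subject means and period means are therefore equal, and the minimum over $\alpha$ and $\beta$ is the sum of squares, about their mean, of the $k-1$ vectors attached to the word. Keeping only its steady positions gives

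$$\widetilde C_d\ge(k-t-1)\,M\bigl(a/(k-t-1)\bigr).$$

Apply (6), Theorem 8 and Proposition 7. ∎

To illustrate the construction, take $k=11$ and $a=(2,2,3)$. With periods as rows, the design is

$$\begin{pmatrix}
1&1&1&2&2&2&3&3&3&3\\
1&1&2&2&2&3&3&3&3&1\\
1&2&2&2&3&3&3&3&1&1\\
2&2&2&3&3&3&3&1&1&1\\
2&2&3&3&3&3&1&1&1&2\\
2&3&3&3&3&1&1&1&2&2\\
3&3&3&3&1&1&1&2&2&2\\
3&3&3&1&1&1&2&2&2&3\\
3&3&1&1&1&2&2&2&3&3\\
3&1&1&1&2&2&2&3&3&3\\
1&1&1&2&2&2&3&3&3&3
\end{pmatrix}.$$

### 5.2. Comparisons with a control

Let $t\ge3$, let treatment $t$ be a control, and put $\kappa=\sqrt{t-1}$. The usual A-criterion minimises $\sum_{u<t}\operatorname{Var}(\hat\phi_u-\hat\phi_t)$. It corresponds to $W=\sum_{u<t}(e_u-e_t)(e_u-e_t)'$, where the $e_u$ are the standard basis vectors. Its weights are

$$p_1=\dots=p_{t-1}=\frac1{\kappa(\kappa+1)},\qquad p_t=\frac1{\kappa+1}.$$

We write $A_k\asymp B_k$ if $A_k/B_k$ lies between two positive constants for all large $k$.

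**Theorem 12.** *Consider the A-criterion for comparing $t-1\ge2$ test treatments with a control.*

*(i) If $t-1$ is a perfect square, then $\Pi(k)\asymp k^{-1/3}$. There are designs without returns whose efficiency is $1-O(k^{-4/3})$.*

*(ii) If $t-1$ is not a perfect square, then $1-\Pi(k)\asymp k^{-1/3}$. The design of Section 5.1 has efficiency $1-O(k^{-4/3})$, whereas every design without returns has efficiency at most*

$$1-\frac{\|\kappa\|^2}{4\kappa^2(\kappa+1)^2}+O(1/k).$$

*Proof.* If $\kappa$ is an integer, apply Proposition 7(iii) with $b=\kappa^2+\kappa$. Since $\gcd(\kappa^2,b)=\kappa$, we get $\rho(p)=0$. The weights are unequal, so (i) follows from Proposition 9 and Theorem 10.

Otherwise each $p_u$ is a quadratic irrational, and its continued fraction has bounded partial quotients. Hence, for every $B\ge1$, it has a convergent $a/b$ with

$$B\le b=O(B),\qquad|bp_u-a|\le1/b.\tag{17}$$

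To bound $\widetilde F(k)$ from above, it suffices to consider designs with $\Phi(\widetilde C_d)\ge k-t-2$. They have $\mathbb Er\le t+2$ by (10), and $\delta_u=O(\eta+1/k)$ by (11). Apply Lemma 6 to each treatment, with $N=1$ and with $B=k^{1/3}$ in (17). Since $r=1+\sum_uY_u$,

$$\mathbb Er\ge t+1-O(k^{-1/3}+k^{1/3}\eta).$$

For any constant $K$, we have $k\eta^2-Kk^{1/3}\eta\ge-\frac14K^2k^{-1/3}$. Thus (10) gives

$$\widetilde F(k)\le k-t-1+O(k^{-1/3}).$$

Together with Proposition 11, this also proves the assertion about the design of Section 5.1.

For the reverse bound, fix a large constant $A$. Choose a convergent $a/b$ of $p_1$ as in (17), with $B=Ak^{1/3}$. Let $p^*$ be the probability vector whose first $t-1$ entries equal $a/b$, so that $|p^*-p|=O(b^{-2})$. Apply Lemma 5 to the rotation of order $b$ for $p^*$, with $w=k^{1/6}$. For large $k$ we have $(w+1)/k<1/b$, so we may take $H=t/b$. Then

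$$\Delta=O\Bigl(\frac1{bk^{1/6}}+k^{-2/3}+\frac k{b^4}\Bigr)\le\frac{O(A^{-3})+o(1)}b,$$

where the constant in $O(A^{-3})$ does not depend on $A$. Also $r\le t+1$ and $\mathbb Er\le t+1-t/b$. For sufficiently large $A$, Lemma 3 therefore gives

$$\widetilde F(k)\ge k-t-1+\frac t{2b}$$

for all large $k$. Since $b=O(k^{1/3})$ and $F(k)=k-t-O(1/k)$, we conclude that $1-\Pi(k)\asymp k^{-1/3}$.

Finally, $\operatorname{diag}(p)^{-1}$ is a generalised inverse of $M(p)$. In traces against $\mathcal N$, the gradient may therefore be replaced by a multiple of $\operatorname{diag}(p)^{-1}W\operatorname{diag}(p)^{-1}$. Thus $x_1,\dots,x_{t-1}$ are orthonormal and $x_t=-\kappa^{-1}\sum_{u<t}x_u$. By (7), $\lambda_t=\kappa p_t$. The last bound is Proposition 9 with $u=t$. ∎

Limiting cost in periods, and limiting mean number of returns, for some values of $t$:

| $t$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
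|---|---|---|---|---|---|---|---|---|---|
| $\rho(p)$ | 1 | 1 | 0 | 1 | 1 | 1 | 1 | 0 | 1 |

### 5.3. 3 treatments

Every probability vector $p$ with three entries in $(0,\frac12)$ is the weight vector of a regular criterion. Indeed, take for $W$ the Gram matrix of the cyclically directed sides of a triangle with side lengths $p_1,p_2,p_3$. When $p_1=p_2$, Proposition 7 determines the limit completely.

Limiting cost for some values of the common weight:

| $p_1=p_2$ | $\frac27$ | $\frac3{10}$ | $\frac13$ | $\frac38$ | $\frac25$ | $\frac5{12}$ | $\frac37$ | $\frac49$ | irrational |
|---|---|---|---|---|---|---|---|---|---|
| $\rho(p)$ | $\frac47$ | $\frac35$ | $0$ | $\frac12$ | $\frac25$ | $\frac23$ | $\frac47$ | $\frac23$ | $1$ |

Along this family, the limit is continuous at every irrational weight and discontinuous at every rational weight.

### 5.4. Comments

Perfect squares also appear in the exact row–column designs for control comparisons of Notz (1985), where they allow the optimal weights to be realised by integer replications. That obstruction becomes negligible as the array grows: rounding the weights costs only $O(1/k)$ periods. The dichotomy in Theorem 12 holds with arbitrary real proportions of subjects, and it persists as $k\to\infty$. It comes from the way in which runs of a given length can cover the duration of the trial evenly.

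The results concern long trials, and the fraction lost by forbidding returns can be small. For two test treatments and a control, Theorem 12 shows that this fraction is asymptotically at least $0.36\%$. The symmetric design with three equal runs has limiting efficiency at least $(2+\sqrt2)^2/12$, so the fraction is at most $2.9\%$. We have not determined the smallest $k$ at which returns become useful under model (2).

We do not know whether the restriction on $k$ in Theorem 1 can be removed. For general rational weights, Theorem 8 identifies the limit as $\rho(p)$, but Proposition 7 gives a closed form only when its bounds coincide or when all the weights except one are equal.
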